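\documentclass{article}
\usepackage[authoryear,sort]{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algorithmic}

\def\x{\bm{x}}
\def\g{\bm{g}}
\def\bv{\bm{v}}
\def\bc{\bm{c}}
\def\bdelta{\bm{\delta}}
\def\ox{\overline{\bm{x}}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\def\Top{\mathrm{Top}}
\newcommand{\DS}{\texttt{DeepSqueeze}}
\newcommand{\PS}{\texttt{PulseSqueeze}}

\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\DS{} Has Worst-Case Rate $T^{-2/5}$, but Its Two Vectors Suffice for Linear Speedup and Accelerated Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

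\begin{document}
\maketitle

\begin{abstract}
\DS{} is a decentralized method that applies error-compensated compression to the model itself. Each worker stores two vectors and no copy of a neighbor's state. The method was claimed to converge at the rate $O(1/\sqrt{nT})$ on $L$-smooth nonconvex problems for every contractive compressor. We show that this claim is false and determine the correct rate. Take heterogeneous data, top-$k$ sparsification that drops at least two coordinates, and a uniformly weighted ring or complete graph with an even number of workers. With the best constant averaging rate and the best constant learning rate up to $1/L$, the worst-case average squared gradient norm is $\Theta(T^{-2/5})$. On the complete graph our bounds also match in their dependence on the compression level. For a thresholding compressor and a constant learning rate, the speedup in $n$ is bounded even with identical data.

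We then show that two vectors are nevertheless enough. For every compressor with relative error $\alpha<1$ and every symmetric mixing matrix with spectral gap $\rho$, our algorithm \PS{} reaches squared gradient norm $\eps$ with $O(\sigma^2/(n\eps^2)+1/\eps)$ stochastic gradients of variance $\sigma^2$ per worker and $\widetilde O(1/((1-\alpha)\sqrt{\rho}\,\eps))$ compressed rounds. It needs no uniform bound on gradients or heterogeneity. Up to two logarithmic factors, this number of rounds is worst-case optimal among zero-respecting methods with any amount of memory.
\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:main}
\min_{\x\in\R^d}\quad f(\x)=\frac1n\sum_{i=1}^n f_i(\x),
\end{equation}
in which worker $i$ can sample stochastic gradients of $f_i$ and can send compressed vectors to its neighbors in a connected graph.

Decentralized methods average models, and a model does not become small as training converges. Most methods that allow a general compressor therefore send differences from a reference point, which the sender and its neighbors must all track \citep{tang2018,koloskova2019,zhao2022,islamov2024}. These replicas take memory, and they tie the state of a worker to its current neighbors. \citet{tang2019} proposed a simpler design, \DS{}. Worker $i$ keeps its model $\x^{(i)}$ and one error buffer $\bdelta^{(i)}$. Given a stochastic gradient $\g^{(i)}$ and a compressor $C$, it runs
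\begin{equation}\label{eq:ds}
\begin{aligned}
\bv^{(i)}&\gets \x^{(i)}-\gamma\g^{(i)}+\bdelta^{(i)} &&\text{(add the stored error)}\\
\bdelta^{(i)}&\gets \bv^{(i)}-C[\bv^{(i)}] &&\text{(store the new error)}\\
\x^{(i)}&\gets \x^{(i)}-\gamma\g^{(i)}+\eta\textstyle\sum_{j}(W_{ij}-I_{ij})\,C[\bv^{(j)}] &&\text{(mix with the neighbors)}
\end{aligned}
\end{equation}
with learning rate $\gamma$, averaging rate $\eta$ and mixing matrix $W$. Their main result states that the average squared gradient norm is $O(1/\sqrt{nT})$ for every contractive compressor. This would be a linear speedup in the number of workers.

The proof uses an inequality that fails for top-$k$ sparsification (Section~\ref{sec:why}). This reopens the question that motivated the method: \emph{can a worker that stores only its model and one error buffer train as efficiently as any compressed decentralized method, whatever the compressor?} We show that it cannot do so with the rule \eqref{eq:ds}. With a different use of the same two vectors it can, up to logarithmic factors and among zero-respecting methods.

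\paragraph{Our Contribution:}
\begin{itemize}
\item We determine the rate of \DS{}. Under its original assumptions, a new choice of parameters reaches accuracy $\eps$ in $O(\eps^{-5/2})$ iterations. This many are necessary for top-$k$ sparsification with $1\le k\le d-2$, heterogeneous data, and graphs such as even rings. The lower bound covers all constant learning rates up to $1/L$ and all sequences of averaging rates. With gradient noise and one extra uncompressed coordinate, it covers all preset learning rate schedules bounded by $1/L$ (Theorems~\ref{thm:het} and~\ref{thm:upper}).
\item We show that linear speedup also fails with identical data on the complete graph, for a thresholding compressor and a constant learning rate (Theorem~\ref{thm:hom}).
\item We give a two-vector algorithm, \PS{}, that has linear speedup for every contractive compressor and every symmetric mixing matrix with a spectral gap. Its round complexity is within two logarithmic factors of the lower bound for zero-respecting methods (Theorem~\ref{thm:pulse} and Proposition~\ref{prop:opt}). To our knowledge, no earlier method without replicas has a valid linear speedup guarantee for all contractive compressors.
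\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.
\item $A_n=\bm1\bm1^\top/n$ and $P=I-A_n$. The second largest eigenvalue of $W$ is $\lambda_2(W)$.
\item $X_t\in\R^{d\times n}$ has the local models as its columns, and $\ox_t$ is their mean.
\item $\Top_k$ keeps the $k$ entries of largest magnitude, with ties broken by index, and sets the others to zero.
\item $a_+=\max\{a,0\}$, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:alg} describes \PS{}, and Section~\ref{sec:theory} states the results. All proofs are in the supplementary material.

\section{Related Work}\label{sec:related}

\subsection{Decentralized Parallel Learning}
\citet{lian2017} proved linear speedup for decentralized SGD (D-PSGD), and \citet{koloskova2020b} sharpened the dependence on the spectral gap $\rho$ and on heterogeneity. Chebyshev polynomials reduce the cost of the network from $1/\rho$ to $1/\sqrt\rho$ \citep{scaman2017}. Combined with gradient accumulation, they give nearly optimal uncompressed methods for nonconvex problems \citep{lu2021,yuan2022}. The matching lower bounds build on \citet{carmon2020} and \citet{arjevani2023}. The outer loop of \PS{} follows this pattern.

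\subsection{Compressed Decentralized Learning}
Let $\alpha$ be the relative error of the compressor. CHOCO-SGD \citep{koloskova2019,koloskova2020a} allows every $\alpha<1$. It needs three vectors in its most economical form, and its nonconvex analysis assumes bounded gradients and has the network factor $1/((1-\alpha)\rho^2)$. BEER \citep{zhao2022} and MoTEF \citep{islamov2024} remove the bounded gradient assumption by storing further tracking variables, and their bounds contain the term $1/((1-\alpha)\rho^3\eps)$. Recently, \citet{alghunaim2026} combined error feedback with exact diffusion. For online convex optimization, \citet{yang2026} combined compressed gossip with a Chebyshev recursion and obtained the factor $1/((1-\alpha)\sqrt\rho)$. What Theorem~\ref{thm:pulse} adds is that this factor can be reached in nonconvex stochastic optimization with no replica, momentum or tracking vector.

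Replicas can be avoided for particular compressors, such as modular quantizers \citep{lu2020} and linear low-rank maps \citep{vogels2020}. It is also known that compressing the iterates can leave an error proportional to the norm of the solution \citep{khaled2019}, and that a small averaging rate damps quantization noise \citep{reisizadeh2019}. Our analysis of \DS{} measures how much of this effect survives error compensation.

\subsection{Error-Compensated SGD}
Error compensation goes back to \citet{seide2014}. Its centralized theory was developed by \citet{stich2018} and \citet{karimireddy2019}, among others, and \citet{li2023} study the memory that the buffer takes. \citet{huang2022a} transmit a vector accurately by compressing its residual many times. Our pulses use this device.

\subsection{Chebyshev Step Sizes}
A Chebyshev polynomial can be applied without momentum, as a product of plain steps of varying length \citep{young1953}. The order of the steps decides whether perturbations are amplified. The stable order that we use is of the type found by \citet{lebedev1971} and analyzed by \citet{agarwal2021}. We include a short proof of the bound that we need.

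\section{Algorithm}\label{sec:alg}

\begin{algorithm}[t]\caption{\PS{} (on worker $i$)}\label{alg:pulse}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize}: $\x^{(i)}=\bm0$, learning rate $\gamma$, batch size $B$, number of steps $K$, averaging rates $\eta_1,\dots,\eta_N$, pulse length $r$.
\FOR{$t=0,\dots,K-1$}
\STATE Set $\bdelta^{(i)}\gets\bm0$. Add to $\bdelta^{(i)}$, one at a time, $B$ fresh stochastic gradients of $f_i$ at $\x^{(i)}$.
\STATE $\x^{(i)}\gets\x^{(i)}-(\gamma/B)\,\bdelta^{(i)}$.
\FOR{$j=1,\dots,N$}
\STATE \emph{Load} the buffer: $\bdelta^{(i)}\gets\eta_j\x^{(i)}$.
\FOR{$r$ communication rounds}
\STATE \emph{Compress}: $\bc^{(i)}=C[\bdelta^{(i)}]$ and $\bdelta^{(i)}\gets\bdelta^{(i)}-\bc^{(i)}$.
\STATE \emph{Exchange} messages with the neighbors and set $\x^{(i)}\gets\x^{(i)}+\sum_l(W_{il}-I_{il})\,\bc^{(l)}$.
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

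\PS{} is given in Algorithm~\ref{alg:pulse}. As in \DS{}, the only vectors that a worker keeps between rounds are $\x^{(i)}$ and $\bdelta^{(i)}$. In each round it sends one compressed vector, the same to all neighbors. The algorithm has three parts.
\begin{enumerate}
\item \textbf{Local Computation:} The buffer is idle between averaging phases, so it serves as the minibatch accumulator.
\item \textbf{Pulses:} A multiple of the model is loaded into the buffer once, and the buffer is then drained for $r$ rounds with no new input. It shrinks geometrically. One pulse therefore performs the gossip step $X\gets X-\eta_jX(I-W)$ up to an error proportional to $\alpha^r$.
\item \textbf{Acceleration:} The rates $\eta_j$ are chosen so that these steps multiply to a Chebyshev polynomial.
\end{enumerate}

To specify the rates, define a list $S_j(c)$ of length $2^j$ for each $c\in(-1,1)$ by
\[
S_0(c)=(c),\qquad S_j(c)=S_{j-1}(c')\ \text{followed by}\ S_{j-1}(-c'),\qquad c'=\sqrt{(1+c)/2}.
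\]
Let $m=2^p$ be the smallest power of two with $m\ge\rho^{-1/2}$. For a tolerance $\theta\in(0,1/2]$, let $c_1,\dots,c_N$ be the list $S_p(0)$ repeated $q$ times, and set
\begin{equation}\label{eq:schedule}
q=\Big\lceil\log_2\frac2\theta\Big\rceil,\qquad N=mq,\qquad
\eta_j=\frac{2}{2+\rho-(2-\rho)c_j},\qquad
r=\Big\lceil\frac1{1-\alpha}\ln\frac{16Nm^3}{\rho\theta}\Big\rceil .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Mathematical formulation}
We allow the parameters of \DS{} to depend on time. Collect the stochastic gradients in $G_t$ and the errors in $\Delta_t$, with $\Delta_{-1}=0$. Then \eqref{eq:ds} reads
\begin{equation}\label{eq:matrix}
Y_t=X_t-\gamma_tG_t,\quad V_t=Y_t+\Delta_{t-1},\quad \Delta_t=V_t-C[V_t],\quad X_{t+1}=Y_t+\eta_tC[V_t](W-I),
\end{equation}
where $C$ acts on each column. We measure progress by
\[
\cE_T=\frac{\sum_{t<T}\gamma_t\,\E\|\nabla f(\ox_t)\|^2}{\sum_{t<T}\gamma_t}.
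\]
For a constant learning rate this is the plain time average, which is the criterion of \citet{tang2019}.

\subsection{Why \DS{} is slower than claimed}\label{sec:why}
The first line of the proof of Lemma~4 in \citet{tang2019} amounts to the inequality
\[
\E\|\Delta_t(W-I)\|_F^2\le\alpha^2\,\E\|V_t(W-I)\|_F^2 .
\]
It holds when all workers apply the same random linear map. It does not follow from contractivity. If two workers apply $\Top_1$ to $(1,u)$ and $(1,-u)$ with $0<u<1$, the two norms are equal, while $\alpha^2=1/2$. In general the errors scale with the models, however closely the models agree.

The following heuristic predicts the cost. Put $\kappa=\alpha/(1-\alpha)$ and suppose the model has norm $D$. Under top-$k$ sparsification, a disagreement of size $a$ in the small coordinates is not sent until the buffer has accumulated about $\kappa D$ there. This takes $\kappa D/a$ iterations. If the local gradients differ by $\zeta$, the workers drift apart by $\gamma\zeta\kappa D/a$ in that time. Hence $a^2$ is at least of order $\kappa D\gamma\zeta$, whatever the averaging rate. A disagreement $a$ can bias the gradient by $La$, so we need $L^2a^2\le\eps$. Finally, descending a height $F$ along a slope $\sqrt\eps$ makes $D\approx F/\sqrt\eps$ and $\gamma T\approx F/\eps$. Together these give $T\approx\kappa L^2F^2\zeta/\eps^{5/2}$. The results below make this exact up to constants.

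\subsection{Convergence rates}

\begin{assumption}\label{ass:main}
We use the following conditions throughout.
\begin{enumerate}
\item \textbf{Smoothness:} Each $\nabla f_i$ is $L$-Lipschitz.
\item \textbf{Initialization:} $X_0=0$ and $f(\bm0)-\inf f\le F$.
\item \textbf{Mixing matrix:} $W$ is symmetric and doubly stochastic, and $1-\lambda_2(W)\ge\rho$ for some $\rho\in(0,1]$.
\item \textbf{Gradient noise:} Given the past, the stochastic gradients are unbiased, are independent across workers, and have variance at most $\sigma^2$.
\item \textbf{Contractive compressor:} Given the past, $\E\|C[\bv]-\bv\|^2\le\alpha^2\|\bv\|^2$ for every $\bv$, where $\alpha\in[0,1)$. We write $\kappa=\alpha/(1-\alpha)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:het}
For all $\x$, $\frac1n\sum_i\|\nabla f_i(\x)-\nabla f(\x)\|^2\le\zeta^2$.
\end{assumption}

These are the conditions under which \DS{} was analyzed. We call $W$ \emph{balanced} if it has an eigenvector $\chi\in\{-1,1\}^n$ with $\sum_i\chi_i=0$. Uniformly weighted rings and complete graphs with even $n$ are balanced, and so are hypercubes. In the next two theorems $c>0$ is an absolute constant.

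\begin{theorem}[Lower bound, heterogeneous data]\label{thm:het}
Let $W$ be balanced, $L,F,\zeta>0$, $1\le k\le d-2$ and $\alpha^2=1-k/d$. Suppose that
\[
0<\eps\le c\min\Big\{\zeta^2,\frac{LFk}{d}\Big\}\qquad\text{and}\qquad T\le c\,\frac{\kappa L^2F^2\zeta}{\eps^{5/2}} .
\]
Fix any learning rates $\gamma_t\in[0,1/L]$, not all zero, and any real averaging rates $\eta_t$. In each of the following cases there is a convex problem satisfying Assumptions~\ref{ass:main} and~\ref{ass:het} on which \DS{} has $\cE_T>\eps$.
\begin{enumerate}
\item[(a)] The learning rate is constant, $\eps\le c(\kappa LF/\zeta)^2$, gradients are exact, and $C=\Top_k$ on $\R^d$.
\item[(b)] The learning rates are arbitrary, $\sigma>0$, $\eps\le\sigma^4/(n\zeta)^2$, and $C$ acts on $\R^{d+1}$ by applying $\Top_k$ to the first $d$ coordinates and keeping the last one.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound, identical data]\label{thm:hom}
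Let $n\ge2$, $W=A_n$, $L,F,\sigma>0$ and $\alpha\in(0,1)$. Let $C$ act on $\R^3$ by setting the second coordinate to zero when $|v_2|<\alpha|v_1|$. Suppose that
\[
0<\eps\le c\min\Big\{\alpha LF,\frac{(\alpha LF)^2}{\sigma^2}\Big\}\qquad\text{and}\qquad
T\le c\,\frac{LF\sigma^2}{\eps^2}\min\Big\{1,\frac{\sqrt{\alpha LF}}{\sigma}\Big\}.
\]
For any constant $\gamma\in(0,1/L]$ and any $\eta_t\in[0,1]$, there is a convex problem with $f_1=\dots=f_n$, satisfying Assumption~\ref{ass:main}, on which \DS{} has $\cE_T>\eps$.
\end{theorem}

\begin{theorem}[Upper bound for \DS{}]\label{thm:upper}
Let Assumptions~\ref{ass:main} and~\ref{ass:het} hold and let $0<\eps\le LF$. Put
\[
\Lambda=1+\frac{\kappa LF}{\eps},\qquad \eta=\frac1{256\Lambda},\qquad\gamma=\frac{8F}{\eps T}.
\]
There is an absolute constant $C_0$ such that \DS{} has $\cE_T\le\eps$, with $\gamma\le1/L$, whenever
\[
T\ge C_0\,\frac{LF}{\eps}\left(\frac{\sigma^2}{n\eps}+\sqrt{\frac\Lambda\rho}\,\frac{\sigma}{\sqrt\eps}+\frac\Lambda\rho\Big(1+\frac{\zeta}{\sqrt\eps}\Big)\right).
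\]
\end{theorem}

As $\eps\to0$, this bound has one term of order $\eps^{-5/2}$, and the others are $O(\eps^{-2})$. Combining it with Theorem~\ref{thm:het}(a) gives the following.

\begin{corollary}\label{cor:rate}
Fix $L,F,\zeta>0$, $\sigma\ge0$, a balanced $W$, and $C=\Top_k$ with $1\le k\le d-2$. Let $T^*(\eps)$ be the least $T$ for which some constants $\gamma\le1/L$ and $\eta$ give $\cE_T\le\eps$ on all problems satisfying Assumptions~\ref{ass:main} and~\ref{ass:het}. For all sufficiently small $\eps$,
\[
\frac{\kappa L^2F^2\zeta}{\eps^{5/2}}\ \lesssim\ T^*(\eps)\ \lesssim\ \frac{\kappa L^2F^2\zeta}{\rho\,\eps^{5/2}} .
\]
\end{corollary}

We now turn to \PS{}, for which Assumption~\ref{ass:het} is not needed. Here $X_t$ denotes the models at the start of outer step $t$.

\begin{theorem}[\PS{}]\label{thm:pulse}
Let Assumption~\ref{ass:main} hold, let $0<\eps\le LF$, and let $\zeta_0^2\ge\frac1n\sum_i\|\nabla f_i(\bm0)-\nabla f(\bm0)\|^2$. Run Algorithm~\ref{alg:pulse} with the schedule \eqref{eq:schedule} and
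\[
\gamma=\frac1{2L},\quad K=\Big\lceil\frac{16LF}\eps\Big\rceil,\quad B=\max\Big\{1,\Big\lceil\frac{2\sigma^2}{n\eps}\Big\rceil\Big\},\quad \frac1\theta=8\Big(K+\frac{\zeta_0+\sigma}{\sqrt\eps}\Big).
\]
Then
\[
\frac1K\sum_{t<K}\E\Big[\|\nabla f(\ox_t)\|^2+\frac{L^2}{n}\sum_{i=1}^n\|\x_t^{(i)}-\ox_t\|^2\Big]\le\eps .
\]
The numbers of stochastic gradients per worker and of communication rounds satisfy
\[
KB\lesssim\frac{LF\sigma^2}{n\eps^2}+\frac{LF}\eps,\qquad
KNr\lesssim\frac{LF}{(1-\alpha)\sqrt\rho\,\eps}\,\log^2\frac{2(LF+\zeta_0^2+\sigma^2)}{\rho\eps}.
\]
\end{theorem}

For comparison we record a routine consequence of known lower bound constructions. A method is \emph{zero-respecting} if the vectors of each worker are supported on coordinates that have been nonzero in its gradients or in messages it has received.

\begin{proposition}\label{prop:opt}
Let $n$ be a multiple of $3$ and let $W$ be the mixing matrix of the path with edge weights $1/3$, whose spectral gap $\rho$ is of order $n^{-2}$. For every $\alpha\in[0,1)$ and $0<\eps\le cLF$, there are a problem and a randomized compressor satisfying Assumption~\ref{ass:main} on which every zero-respecting method needs $\Omega\big(LF/((1-\alpha)\sqrt\rho\,\eps)\big)$ rounds to output $\x$ with $\E\|\nabla f(\x)\|^2\le\eps$.
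\end{proposition}

We draw the following conclusions.

\textbf{The original guarantee fails.} Corollary~1 of \citet{tang2019} uses constant parameters with $\gamma\le1/L$ and asserts $\cE_T=O(T^{-1/2})$, with constants determined by $L,F,\sigma,\zeta,\alpha$ and $W$. Theorem~\ref{thm:het}(a) contradicts this for large $T$, and so also contradicts their Theorem~1. Dropping two coordinates out of $d$ is enough.

\textbf{Comparison with D-PSGD.} Theorem~\ref{thm:upper} is the D-PSGD bound of \citet{koloskova2020b} with $\rho$ replaced by $\rho/\Lambda$. So compression does act like a smaller spectral gap, but the factor $\Lambda$ grows as the target accuracy improves.

\textbf{Linear speedup.} Take identical data, $W=A_n$, $\alpha\le1/2$ and $\sigma^2\ge\alpha LF$. For small $\eps$, Theorems~\ref{thm:hom} and~\ref{thm:upper} show that the worst-case speedup of \DS{} stops growing at about $\sigma/\sqrt{\alpha LF}$ workers. \PS{} has the leading term $LF\sigma^2/(n\eps^2)$ for every $n$, which is optimal even without compression \citep{arjevani2023}.

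\textbf{Balance between memory and communication.} By Proposition~\ref{prop:opt}, more memory can save a zero-respecting method at most the two logarithmic factors in the worst case. Also, no state of \PS{} refers to a neighbor. Theorem~\ref{thm:pulse} therefore holds, with the same proof, if each outer step uses a different mixing matrix with gap at least $\rho$.

\section{Conclusion}
Adding the model to the error buffer at every iteration makes the compression error proportional to the model. In the worst case this limits \DS{} to the rate $T^{-2/5}$. Loading the same buffer in pulses restores linear speedup and allows Chebyshev acceleration, with no further vector.

The results have several limits. The lower bounds for \DS{} concern preset parameters and the criterion $\cE_T$, and the hard problems depend on $\sum_t\gamma_t$. The two sides of Corollary~\ref{cor:rate} differ by the factor $1/\rho$. We have not determined whether the logarithms in Theorem~\ref{thm:pulse} are necessary with two vectors. The paper is theoretical, and we make no claim about empirical performance.

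\newpage
\begin{center}\LARGE Supplementary Material\end{center}

\section*{Preliminaries}
For random matrices $Z_0,\dots,Z_{T-1}\in\R^{d\times n}$, define the norm
\[
\|Z\|_T=\Big(\frac1{nT}\sum_{t<T}\E\|Z_t\|_F^2\Big)^{1/2}.
\]
Delaying a sequence, with zeros inserted at the start, does not increase this norm. Hence convolution with a scalar sequence $(a_j)_{j\ge0}$ multiplies it by at most $\sum_j|a_j|$. All second moments below are finite, by induction on time.

Let $\partial f(X)$ be the matrix with columns $\nabla f_i(\x^{(i)})$, and let $\overline\nabla_t$ be the mean of the columns of $\partial f(X_t)$. Both upper bounds rest on the next lemma. Its second inequality bounds the size of the model by a quantity that its first inequality controls.

\begin{lemma}\label{lem:descent}
Suppose $\ox_0=\bm0$ and $\ox_{t+1}=\ox_t-\gamma(\overline\nabla_t+\bm\xi_t)$, where $\gamma\le1/(2L)$ and $\bm\xi_t$ has conditional mean zero and conditional variance at most $\varsigma^2$. Put $Q=\|XP\|_T$ and $H^2=\frac1T\sum_{t<T}\E\|\overline\nabla_t\|^2$. Then
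\[
\cE_T+\frac{H^2}2\le\frac{2F}{\gamma T}+L\gamma\varsigma^2+L^2Q^2,
\qquad
\max_{t\le T}\big(\E\|\ox_t\|^2\big)^{1/2}\le\gamma TH+\gamma\varsigma\sqrt T .
\]
\end{lemma}
\begin{proof}
Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
\E f(\ox_{t+1})\le\E f(\ox_t)-\frac\gamma2\E\|\nabla f(\ox_t)\|^2-\frac\gamma2(1-L\gamma)\E\|\overline\nabla_t\|^2+\frac\gamma2\E\|\overline\nabla_t-\nabla f(\ox_t)\|^2+\frac{L\gamma^2\varsigma^2}2 .
\]
Also $\|\overline\nabla_t-\nabla f(\ox_t)\|^2\le\frac{L^2}n\|X_tP\|_F^2$. Summing over $t$ proves the first inequality. For the second, write $\ox_t=-\gamma\sum_{s<t}\overline\nabla_s-\gamma\sum_{s<t}\bm\xi_s$. The first sum has root mean square at most $TH$ by the Cauchy--Schwarz inequality. The second has orthogonal terms.
\end{proof}

\section*{The hard functions}
Fix learning rates $\gamma_t\in[0,1/L]$. Put $\ell=L/3$, $\Gamma_t=\sum_{s<t}\gamma_s$, $\Gamma=\Gamma_T$ and $\Gamma'=\max\{\Gamma,1/\ell\}$. Given an integer $d_z\ge1$, define
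\[
b=\sqrt{\frac{F}{2d_z\Gamma'}},\qquad
\phi(z)=-bz+\frac\ell2(z-b\Gamma')_+^2,\qquad
h(u,w)=\frac\ell2\Big[(u-w)_+^2+(-u-w)_+^2+w^2\Big].
\]
The function $\phi$ makes the model large. The function $h$ turns a disagreement in $u$ into a bias in $w$.

Both are convex and $L$-smooth, since the Hessian of $h$ is at most $\ell\,\mathrm{diag}(2,3)$ wherever it exists. The function $h$ is even in $u$ and is minimized at the origin. Moreover
\[
d_z\big(\phi(0)-\inf\phi\big)=d_zb^2\Big(\Gamma'+\frac1{2\ell}\Big)\le F .
\]
For $w\ge0$ we have
\begin{equation}\label{eq:hgrad}
|\partial_uh|=\ell(|u|-w)_+\le\ell|u|,\qquad \partial_wh=\ell w-\ell(|u|-w)_+ .
\end{equation}
A gradient step from $w\ge0$ therefore satisfies
\begin{equation}\label{eq:wstep}
w-\gamma_t\partial_wh\ge0\qquad\text{and}\qquad w-\gamma_t\partial_wh\ge(1-2\ell\gamma_t)w+\ell\gamma_t|u| .
\end{equation}

In both constructions, $d_z$ coordinates carry the loss $\phi$, without noise, and all workers send identical messages in these coordinates. Mixing then leaves them unchanged. Each equals $b\Gamma_t$ at time $t$ and has partial derivative $-b$. Hence $\cE_T\ge d_zb^2=F/(2\Gamma')$. For $\eps\le LF/64$ we conclude that
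\begin{equation}\label{eq:Gamma}
\cE_T\le\eps\quad\Longrightarrow\quad \Gamma=\Gamma'\ge\frac F{2\eps}\quad\text{and}\quad T\ge L\Gamma\ge32 .
\end{equation}

Call iteration $t$ \emph{late} if $\Gamma_{t+1}\ge\Gamma/4$. Let $t_1$ be the largest $t$ with $\Gamma_t\le3\Gamma/4$, so that $\Gamma_{t_1}>3\Gamma/4-1/L$.

\begin{lemma}\label{lem:filter}
Let $\ell\Gamma\ge1$. If nonnegative numbers satisfy $a_0=0$ and $a_{t+1}\ge(1-2\ell\gamma_t)a_t+\beta_t$ for $t<T$, then $\sum_{t<t_1}\beta_t\le12\ell\sum_{t<T}\gamma_ta_t$.
\end{lemma}
\begin{proof}
Let $\omega_t=1-\Gamma_{t+1}/\Gamma\in[0,1]$. Since $a_0=0$ and $\omega_{T-1}=0$, summation by parts gives $\sum_{t<T}\omega_t(a_{t+1}-a_t)=\Gamma^{-1}\sum_{t<T}\gamma_ta_t$. Therefore
\[
\sum_{t<T}\omega_t\beta_t\le\Big(\frac1\Gamma+2\ell\Big)\sum_{t<T}\gamma_ta_t\le3\ell\sum_{t<T}\gamma_ta_t .
\]
Finally, $\omega_t\ge1/4$ for $t<t_1$.
\end{proof}

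\section*{Proof of Theorem~\ref{thm:het}}
We construct a problem, assume that $\cE_T\le\eps$ on it, and deduce $T\gtrsim\kappa L^2F^2\zeta/\eps^{5/2}$. The implied constant does not depend on $c$, so this proves the theorem for small enough $c$.

\paragraph{Step 1: the problem.}
Let $d_u=\max\{1,\lfloor(d-k)/3\rfloor\}$ and $d_z=d-2d_u$. Then $d_u\ge(d-k)/5$ and $d_z\ge\max\{k,d/3\}$. Let $\chi$ be the sign eigenvector of $W$, put $\zeta'=\zeta/\sqrt{d_u}$, and set
\[
f_i=\sum_{j=1}^{d_z}\phi(z_j)+\sum_{l=1}^{d_u}\big[h(u_l,w_l)+\chi_i\zeta'u_l\big].
\]
The linear terms cancel in $f$, and $\|\nabla f_i-\nabla f\|=\zeta$ everywhere. In case (b), we add a last coordinate $y$ with loss $\ell y^2/2$ and independent $\mathcal N(0,\sigma^2)$ gradient noise. It does not interact with the other coordinates. All assumptions hold.

We claim that, on the first $d$ coordinates, the model and buffer of worker $i$ are obtained from one common model and buffer by multiplying the $u$-coordinates by $\chi_i$. This is true at the start. The gradient step preserves it because $h$ is even in $u$. Compression preserves it because $\Top_k$ selects by magnitude, so all workers select the same coordinates. Mixing preserves it because $\bm1$ and $\chi$ are eigenvectors of $W$.

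In particular, mixing never changes a $z$- or $w$-coordinate, and it changes a $u$-coordinate only when that coordinate is selected. From now on we follow a worker with $\chi_i=1$. By \eqref{eq:Gamma} and $\eps\le cLFk/d$, we may assume $L\Gamma\ge32d/k$.

\paragraph{Step 2: small entries are not sent.}
Let $j_0=\lfloor d_z/k\rfloor$, so $1\le j_0\le L\Gamma/32$. Consider a late iteration $t$. Then $t+1\ge L\Gamma/4\ge j_0$. During the preceding $j_0-1$ iterations at most $(j_0-1)k$ coordinates were selected, so at least $k$ of the $z$-coordinates were not. Buffers are nonnegative in the $z$-coordinates. At time $t$, the input to the compressor in each of these $k$ coordinates is thus at least
\[
\sum_{s=t-j_0+1}^{t}b\,\Gamma_{s+1}\ge j_0b\Big(\frac\Gamma4-\frac{j_0}L\Big)\ge R:=\frac{j_0b\Gamma}8 .
\]
Hence \emph{at a late iteration, a $u$-coordinate is selected only if its input has magnitude at least $R$.}

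Put $R'=\sqrt{d_u}\,R$. We have $\kappa=\alpha(1+\alpha)/(1-\alpha^2)\le2\sqrt{d(d-k)}/k$. Therefore $j_0\sqrt{d_u/d_z}\ge\sqrt{d_ud_z}/(2k)\ge\kappa/16$, and
\begin{equation}\label{eq:R}
R'=\frac{j_0}{8}\sqrt{\frac{d_u}{d_z}}\sqrt{\frac{F\Gamma}2}\ge\frac{\kappa\sqrt{F\Gamma}}{200}.
\end{equation}

\paragraph{Step 3: a small gradient forces a small disagreement.}
By \eqref{eq:wstep}, all $w$-coordinates stay nonnegative. The $u$-coordinates of $\ox_t$ are zero, so $\partial f/\partial w_l=\ell w_l$ at $\ox_t$. Since $\cE_T\le\eps$, some index $l$ has $\ell^2\Gamma^{-1}\sum_t\gamma_tw_{l,t}^2\le\eps/d_u$. Fix this pair of coordinates and write $(u_t,w_t)$ for its values. Lemma~\ref{lem:filter}, \eqref{eq:wstep} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:umean}
\frac1\Gamma\sum_{t<t_1}\gamma_t|u_t|\le\frac{12}\Gamma\sum_{t<T}\gamma_tw_t\le\frac{12}{\ell}\sqrt{\frac\eps{d_u}} .
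\end{equation}

\paragraph{Step 4: the drift between two transmissions.}
Let $p_t=u_t-\gamma_t(\zeta'+\partial_uh(u_t,w_t))$ be the value after the gradient step. Cut $\{0,\dots,t_1-1\}$ into \emph{epochs}, with a cut after each iteration at which $u$ is selected. An epoch $I$ starts with an empty buffer in this coordinate. We have $u_{t+1}=p_t$ at all its iterations but the last, and at the last one the input to the compressor is $\sum_{t\in I}p_t$. Define the mass $g_I=\sum_{t\in I}\gamma_t$ and, if $g_I>0$,
\[
\mu_I=\frac1{g_I}\sum_{t\in I}\gamma_t\big(|u_t|+\gamma_t\zeta'\big).
\]
We claim that
\begin{equation}\label{eq:epoch}
\mu_I\le\frac{\zeta'}{8\ell}\quad\Longrightarrow\quad g_I\le\frac{8\mu_I}{\zeta'}\le\frac1\ell\quad\text{and}\quad\max_{t\in I}|p_t|\le7\mu_I .
\end{equation}
To prove this, let $I$ start at $t_0$ and put $\psi(s)=u_{t_0}-\zeta's$ for $s\in[0,g_I]$. By \eqref{eq:hgrad}, for $t\in I$,
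\[
|u_t-\psi(\Gamma_t-\Gamma_{t_0})|\le\ell g_I\mu_I,\qquad|p_t-\psi(\Gamma_{t+1}-\Gamma_{t_0})|\le\ell g_I\mu_I .
\]
Let $\overline\psi$ be the mean of $|\psi|$ over $[0,g_I]$. On the subinterval of length $\gamma_t$ that belongs to iteration $t$, we have $|\psi|\le|u_t|+\gamma_t\zeta'+\ell g_I\mu_I$. Since $\psi$ is affine with slope $-\zeta'$, it follows that
\[
\frac{\zeta'g_I}4\le\overline\psi\le\mu_I(1+\ell g_I)\le\mu_I+\frac{\zeta'g_I}8 .
\]
This gives the bound on $g_I$, and then $\overline\psi\le2\mu_I$. Next, $\max|\psi|\le|\psi(g_I/2)|+\zeta'g_I/2\le3\overline\psi$. Hence $|p_t|\le6\mu_I+\ell g_I\mu_I\le7\mu_I$, which proves \eqref{eq:epoch}.

\paragraph{Step 5: summing over epochs.}
Put
\[
\mu_*=\min\Big\{\frac{\zeta'}{8\ell},\sqrt{\frac{\zeta'R\Gamma}{448T}}\Big\},
\]
and call an epoch of positive mass \emph{light} if $\mu_I<\mu_*$. We bound the total mass of the light epochs in three groups.
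\begin{itemize}
\item Those whose last iteration is not late have total mass at most $\Gamma/4$.
\item The final epoch, if it is light, has mass at most $1/\ell=3/L$ by \eqref{eq:epoch}.
\item Any other light epoch ends with a selection at a late iteration. Step~2 and \eqref{eq:epoch} give $R\le7\mu_I|I|$. Thus $g_I\le8\mu_I/\zeta'\le56\mu_I^2|I|/(\zeta'R)\le\Gamma|I|/(8T)$. These epochs have total mass at most $\Gamma/8$.
\end{itemize}
The epochs that are not light therefore have mass at least $3\Gamma/8-4/L\ge\Gamma/4$, and so $\sum_{t<t_1}\gamma_t(|u_t|+\gamma_t\zeta')\ge\mu_*\Gamma/4$. We combine this with \eqref{eq:umean} and multiply by $\sqrt{d_u}$:
\begin{equation}\label{eq:key}
\frac14\min\Big\{\frac\zeta{8\ell},\sqrt{\frac{\zeta R'\Gamma}{448T}}\Big\}\le\frac{12\sqrt\eps}\ell+\zeta\overline\gamma,
\qquad\text{where }\ \overline\gamma=\frac1\Gamma\sum_{t<t_1}\gamma_t^2 .
\end{equation}

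\paragraph{Step 6: the learning rates are small.}
We show that $\zeta\overline\gamma\le144\sqrt\eps/\ell$ in both cases.

In case (b), the mean $\overline y_t$ of the last coordinate satisfies $\E\overline y_{t+1}^2=(1-\ell\gamma_t)^2\E\overline y_t^2+\gamma_t^2\sigma^2/n$. Lemma~\ref{lem:filter} gives
\[
\frac{\overline\gamma\sigma^2}n\le\frac{12\ell}\Gamma\sum_{t<T}\gamma_t\E\overline y_t^2\le\frac{12\eps}\ell .
\]
Since $\sqrt\eps\le\sigma^2/(n\zeta)$, we get $\zeta\overline\gamma\le12\sqrt\eps/\ell$.

In case (a), $\overline\gamma\le\gamma$. We have $|p_t|\le2|u_t|+\zeta'/L$. By Step~2 and \eqref{eq:umean}, the number of late iterations before $t_1$ at which $u$ is selected is at most
\[
\frac1R\sum_{t<t_1}|p_t|\le T\,\frac{72\sqrt\eps+\zeta}{LR'}\le\frac T8 .
\]
The last inequality holds for small $c$. Indeed, $LR'\ge\kappa LF/(200\sqrt{2\eps})$ by \eqref{eq:Gamma} and \eqref{eq:R}, while $\eps\le c\zeta^2$ and $\eps\le c(\kappa LF/\zeta)^2$.

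There are at least $T/2-2\ge3T/8$ late iterations with $t+1<t_1$. At $T/4$ or more of them $u$ is not selected, so that $u_{t+1}=p_t$ and $\gamma\zeta'\le|u_{t+1}|+2|u_t|$. Summing gives $T\gamma\zeta'/4\le3\sum_{t<t_1}|u_t|$. Now \eqref{eq:umean} yields $\gamma\zeta\le144\sqrt\eps/\ell$.

\paragraph{Step 7: conclusion.}
The minimum in \eqref{eq:key} is at most $624\sqrt\eps/\ell$. Since $\eps\le c\zeta^2$, it must be attained by its second entry. Using \eqref{eq:R} and then \eqref{eq:Gamma},
\[
T\gtrsim\frac{L^2\zeta R'\Gamma}{\eps}\gtrsim\frac{\kappa L^2\zeta\sqrt F\,\Gamma^{3/2}}{\eps}\gtrsim\frac{\kappa L^2F^2\zeta}{\eps^{5/2}} .
\]
This completes the proof. \qed

\section*{Proof of Theorem~\ref{thm:hom}}
The compressor has error at most $\alpha|v_1|$, so it is contractive. Take $d_z=1$ and $f_i(z,u,w)=\phi(z)+h(u,w)$. Add independent noise $\xi_t^{(i)}\sim\mathcal N(0,\sigma^2)$ to the $u$-coordinate of the gradient. Assume that $\cE_T\le\eps$, so that \eqref{eq:Gamma} holds with $\Gamma=\gamma T$. At a late iteration, a worker sends its $u$-coordinate only if the input has magnitude at least
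\[
R:=\frac{\alpha b\Gamma}4\ge\frac{\alpha F}{8\sqrt\eps}.
\]

\paragraph{Step 1: the $u$-coordinates are small.}
The $w$-coordinates are sent exactly and $\eta_t\in[0,1]$, so mixing replaces them by convex combinations. By \eqref{eq:wstep} they stay nonnegative, and their mean satisfies
\[
\overline w_{t+1}\ge(1-2\ell\gamma)\overline w_t+\frac{\ell\gamma}n\sum_i|u_t^{(i)}| .
\]
By \eqref{eq:hgrad}, $\ell\overline w_t\le|\partial_wf(\ox_t)|+|\partial_uf(\ox_t)|\le\sqrt2\|\nabla f(\ox_t)\|$. The workers are exchangeable, so Lemma~\ref{lem:filter} gives, for every $i$,
\begin{equation}\label{eq:a}
\sum_{t<t_1}\E|u_t^{(i)}|\le12\sum_{t<T}\E\overline w_t\le aT,\qquad\text{where }\ a=\frac{51\sqrt\eps}L .
\end{equation}
After the gradient step, the $u$-coordinate has magnitude at most $2|u^{(i)}_t|+\gamma|\xi^{(i)}_t|$. Each transmitted value is the sum of these post-step values since the previous transmission. Hence the expected number of late iterations before $t_1$ at which worker $i$ sends $u$ is at most $T(2a+\gamma\sigma)/R$.

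\paragraph{Step 2: silent workers drift apart.}
Call an integer $\tau\ge1$ \emph{admissible} if
\[
\tau\le\min\Big\{\frac1{\gamma L},\frac R{32(2a+\gamma\sigma)}\Big\}.
\]
We claim that every admissible $\tau$ satisfies
\begin{equation}\label{eq:tau}
\gamma\sigma\sqrt\tau\le60a .
\end{equation}
Let $\mathcal T$ be the set of late $t$ with $t+\tau<t_1$. Since $\tau\le T/(L\Gamma)\le T/32$, we have $|\mathcal T|\ge T/4$. Let $\mathcal A_t$ be the event that worker $1$ or worker $2$ sends $u$ in one of the iterations $t,\dots,t+\tau-1$. By Step~1, the average of $\Pr(\mathcal A_t)$ over $t\in\mathcal T$ is at most $8\tau(2a+\gamma\sigma)/R\le1/4$.

Outside $\mathcal A_t$, mixing adds the same amount to $u^{(1)}$ and $u^{(2)}$ in each of these iterations, because $W=A_n$. So outside $\mathcal A_t$ the variable $Z_t=\gamma\sum_{s=t}^{t+\tau-1}(\xi_s^{(1)}-\xi_s^{(2)})$ satisfies
\[
|Z_t|\le\sum_{i=1}^2\Big(|u_t^{(i)}|+|u_{t+\tau}^{(i)}|+\gamma\ell\sum_{s=t}^{t+\tau-1}|u_s^{(i)}|\Big).
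\]
By \eqref{eq:a}, the expectation of the right side, averaged over $\mathcal T$, is at most $8a(2+\gamma\ell\tau)\le24a$. On the other hand, $Z_t\sim\mathcal N(0,2\gamma^2\sigma^2\tau)$, and the Cauchy--Schwarz inequality gives
\[
\E\big[|Z_t|\bm1_{\mathcal A_t^c}\big]\ge\gamma\sigma\sqrt{2\tau}\Big(\sqrt{2/\pi}-\sqrt{\Pr(\mathcal A_t)}\Big).
\]
By concavity of the square root, the average of this bound over $\mathcal T$ is at least $0.4\gamma\sigma\sqrt\tau$. This proves \eqref{eq:tau}.

\paragraph{Step 3: conclusion.}
For small $c$, the conditions on $\eps$ give $R\ge2000a$ and $R\ge64\sigma/L$. Then $\tau=1$ is admissible, so $\gamma\sigma\le60a$. It follows that $\tau=\lfloor\min\{1/(\gamma L),R/(2000a)\}\rfloor\ge1$ is admissible as well. For this $\tau$, \eqref{eq:tau} shows that
\[
\gamma\lesssim\frac{La^2}{\sigma^2}\lesssim\frac{\eps}{L\sigma^2}
\qquad\text{or}\qquad
\gamma^2\lesssim\frac{a^3}{\sigma^2R}\lesssim\frac{\eps^2}{\alpha L^3F\sigma^2}.
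\]
Since $T\ge F/(2\eps\gamma)$, we obtain $T\gtrsim LF\sigma^2/\eps^2$ or $T\gtrsim\sqrt\alpha(LF)^{3/2}\sigma/\eps^2$. Either contradicts the bound on $T$ when $c$ is small. \qed

\section*{Proof of Theorem~\ref{thm:upper}}
Let $S=L\gamma T=8LF/\eps\ge8$. The choice of $\eta$ gives $4\eta\kappa\le1/(8S)$. If $C_0$ is large enough, the condition on $T$ gives
\begin{equation}\label{eq:small}
\frac{L\gamma}{\eta\rho}\le\frac1{16},\qquad
\frac{L\gamma\zeta}{\eta\rho}\le\frac{\sqrt\eps}{16},\qquad
\frac{L\gamma\sigma}{\sqrt{\eta\rho}}\le\frac{\sqrt\eps}{16},\qquad
\frac{L\gamma\sigma^2}{n}\le\frac\eps{16}.
\end{equation}
Mixing preserves the mean, so Lemma~\ref{lem:descent} applies with $\varsigma^2=\sigma^2/n$. We use its quantities $Q$ and $H$.

\paragraph{Step 1: the compression error.}
Contractivity and $V_t=Y_t+\Delta_{t-1}$ give $\|\Delta\|_T\le\alpha(\|Y\|_T+\|\Delta\|_T)$, that is, $\|\Delta\|_T\le\kappa\|Y\|_T$. Smoothness and Assumption~\ref{ass:het} give $\|\partial f(X)P\|_T\le\zeta+LQ$. Every column of $Y_tA_n$ equals $\ox_{t+1}$. Splitting $Y_t=Y_tP+Y_tA_n$ and using Lemma~\ref{lem:descent},
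\begin{equation}\label{eq:Y}
\|Y\|_T\le Q+\gamma(\zeta+LQ+\sigma)+\gamma TH+\gamma\sigma\sqrt{T/n}.
\end{equation}

\paragraph{Step 2: the disagreement.}
Let $M=I+\eta(W-I)$. Its eigenvalues lie in $[1-2\eta,1]$, and $\|PM\|\le1-\eta\rho$. From \eqref{eq:matrix}, $X_{t+1}=Y_tM+(\Delta_{t-1}-\Delta_t)(M-I)$. Unrolling gives
\[
X_t=-\gamma\sum_{s<t}G_sM^{t-s}+\Delta_{t-1}(I-M)-\sum_{s\le t-2}\Delta_s(I-M)^2M^{t-2-s}.
\]
We treat the terms in $\Delta$ as in Lemma~3 of \citet{tang2019}. Along an eigenvector of $M$ with eigenvalue $\nu$, they form a convolution whose coefficients have absolute sum at most $2(1-\nu)\le4\eta$. Their norm is therefore at most $4\eta\|\Delta\|_T$.

Now multiply the first sum by $P$, and split $G_s$ into $\partial f(X_s)$ and noise. For the first part we use $\sum_{j\ge1}(1-\eta\rho)^j\le1/(\eta\rho)$. The noise terms are orthogonal, and $\sum_{j\ge1}(1-\eta\rho)^{2j}\le1/(\eta\rho)$. Hence
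\begin{equation}\label{eq:Q}
Q\le\frac{\gamma(\zeta+LQ)}{\eta\rho}+\frac{\gamma\sigma}{\sqrt{\eta\rho}}+4\eta\kappa\|Y\|_T .
\end{equation}

\paragraph{Step 3: combining the bounds.}
Insert \eqref{eq:Y} into \eqref{eq:Q}, multiply by $L$, and use \eqref{eq:small} together with $\eta\rho\le1$:
\[
LQ\le\frac{LQ}{16}+\frac{\sqrt\eps}8+\frac1{8S}\Big(\frac{17}{16}LQ+\frac{\sqrt\eps}8+SH+\frac{\sqrt{S\eps}}4\Big).
\]
Since $S\ge8$, this implies $LQ\le(H+\sqrt\eps)/6$, and so $L^2Q^2\le(H^2+\eps)/18$. Lemma~\ref{lem:descent} now gives
\[
\cE_T+\frac{H^2}2\le\frac\eps4+\frac\eps{16}+\frac{H^2+\eps}{18},
\]
and therefore $\cE_T\le\eps$. \qed

\section*{Proof of Theorem~\ref{thm:pulse}}
We first show that the schedule amplifies errors only polynomially. Then we analyze one averaging phase, and finally the outer loop.

\begin{lemma}\label{lem:cheb}
The rates in \eqref{eq:schedule} satisfy $0<\eta_j\le1/\rho$. Let $\lambda\in[\rho,2]$ and $\pi_{l,j}=\prod_{s=l}^j(1-\eta_s\lambda)$, where an empty product equals $1$. Then for all $l$ and $j$,
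\[
|\pi_{l,j}|\le2m^3,\qquad|\pi_{l,N}|\le1,\qquad|\pi_{1,N}|\le2^{-q}.
\]
\end{lemma}
\begin{proof}
The bound on $\eta_j$ follows from $c_j<1$. Put
\[
y=\frac{2+\rho-2\lambda}{2-\rho}\in[-1,1],\qquad y_0=\frac{2+\rho}{2-\rho}\ge1+\rho .
\]
Then $1-\eta_j\lambda=(y-c_j)/(y_0-c_j)$. By the \emph{size} of a list we mean the absolute value of the product of its factors.

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. The identity $\mathsf T_{2j}-c=2(\mathsf T_j-c')(\mathsf T_j+c')$ shows by induction that $S_j(c)$ has size
\begin{equation}\label{eq:block}
\frac{|\mathsf T_{2^j}(y)-c|}{\mathsf T_{2^j}(y_0)-c}\le\frac{1+|c|}{1-c}.
\end{equation}
This is at most $2/(1-c)$, and it is at most $1$ if $c\le0$. By convexity, $\mathsf T_m(y_0)\ge1+m^2\rho\ge2$. So a full cycle $S_p(0)$ has size at most $1/2$, which proves the third bound.

\emph{Suffixes.} The second half of $S_j(c)$ is $S_{j-1}(-c')$, which has size at most $1$. A proper suffix of $S_j(c)$ is either a proper suffix of the second half, or a proper (possibly empty) suffix of the first half followed by the second half. By induction, every proper suffix has size at most $1$. This proves the second bound.

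\emph{Prefixes.} We show by induction that every prefix of $S_j(c)$ has size at most $2\cdot8^j/(1-c)$. For $j=0$ this follows from \eqref{eq:block}. For $j\ge1$, note that
\[
1-c'=\frac{1-c}{2(1+c')}\ge\frac{1-c}4 .
\]
A prefix inside the first half thus has size at most $8^j/(1-c)$. A longer prefix has size at most
\[
\frac2{1-c'}\cdot\frac{2\cdot8^{j-1}}{1+c'}\le\frac{2\cdot8^j}{1-c}.
\]
Each block $S_j(c)$ that arises in the recursion for $S_p(0)$ has $1-c\ge4^{j-p}$. Its prefixes therefore have size at most $2\cdot8^p=2m^3$.

\emph{Intervals.} Take an interval inside one cycle, and the smallest block that contains it. The interval is either a prefix of this block, or a proper suffix of its first half followed by a prefix of its second half. An interval that meets several cycles consists of a suffix of a cycle, some full cycles and a prefix of a cycle. In every case the size is at most $2m^3$.
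\end{proof}

\begin{lemma}\label{lem:avg}
Let the $N$ pulses of one outer step start from the matrix $Z^0$ and end at $Z^N$. Then $Z^NA_n=Z^0A_n$ and $\E\|Z^NP\|_F^2\le\theta^2\,\E\|Z^0\|_F^2$.
\end{lemma}
\begin{proof}
Write $|Z|=(\E\|Z\|_F^2)^{1/2}$ and $\mathcal L=I-W$. Let $Z^j$ and $E^j$ be the models and the buffers at the end of pulse $j$. Applying contractivity $r$ times gives $|E^j|\le\alpha^r\rho^{-1}|Z^{j-1}|$. The messages of the pulse add up to $\eta_jZ^{j-1}-E^j$, so
\[
Z^j=Z^{j-1}(I-\eta_j\mathcal L)+E^j\mathcal L .
\]
Since $\mathcal LA_n=0$, the mean is preserved. With $\Pi_{l,j}=\prod_{s=l}^j(I-\eta_s\mathcal L)$, unrolling gives
\[
Z^j=Z^0\Pi_{1,j}+\sum_{l=1}^jE^l\mathcal L\,\Pi_{l+1,j}.
\]
The matrix $\mathcal L$ vanishes on $\bm1$, and its other eigenvalues lie in $[\rho,2]$. By Lemma~\ref{lem:cheb},
\[
\|\Pi_{l,j}\|\le2m^3,\qquad\|\Pi_{l,N}\|\le1,\qquad\|\Pi_{1,N}P\|\le2^{-q}\le\theta/2 .
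\]
Let $U=\max_{0\le j\le N}|Z^j|$ and $\beta=2N\alpha^r/\rho$. Since $\alpha^r\le e^{-(1-\alpha)r}$, the choice of $r$ gives $\beta\le\theta/(8m^3)$. Then $U\le2m^3(|Z^0|+\beta U)$, so $U\le4m^3|Z^0|$. Finally,
\[
|Z^NP|\le\frac\theta2|Z^0|+\beta U\le\theta|Z^0| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pulse}]
Let $Y_t$ be the matrix of models after the gradient step of outer step $t$. By Lemma~\ref{lem:avg}, the mean follows the recursion of Lemma~\ref{lem:descent}, with $T=K$ and $\varsigma^2=\sigma^2/(nB)\le\eps/2$. Since $X_0=0$, Lemma~\ref{lem:avg} also gives $Q\le\theta\|Y\|_K$.

By Lemma~\ref{lem:descent}, the root mean square of each $\ox_t$ is at most $D:=\gamma(KH+\sqrt{K\eps})$. Comparing the gradients with their values at $\bm0$ gives
\[
\|\partial f(X)P\|_K\le\zeta_0+L\|X\|_K\le\zeta_0+L(Q+D).
\]
As $L\gamma=1/2$, it follows that
\[
\|Y\|_K\le Q+\gamma\big(\zeta_0+L(Q+D)+\sigma\big)+D=\frac32(Q+D)+\gamma(\zeta_0+\sigma).
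\]
We multiply by $L\theta$ and use the definition of $\theta$, noting that $K\ge16$:
\[
LQ\le\theta\Big(\frac32LQ+\frac34KH+\frac34\sqrt{K\eps}+\frac{\zeta_0+\sigma}2\Big)\le\frac3{256}LQ+\frac3{32}(H+\sqrt\eps).
\]
Hence $L^2Q^2\le(H^2+\eps)/18$. Adding $L^2Q^2$ to both sides of the first inequality of Lemma~\ref{lem:descent},
\[
\cE_K+L^2Q^2+\frac{H^2}2\le\frac\eps4+\frac\eps4+\frac{H^2+\eps}9 .
\]
So $\cE_K+L^2Q^2\le\eps$, as claimed.

The bound on $KB$ is immediate. For the rounds, we have $K\lesssim LF/\eps$, $m\le2/\sqrt\rho$, $q\lesssim\log(1/\theta)$ and $r\lesssim\log(1/(\rho\theta))/(1-\alpha)$. Moreover $1/\theta\lesssim(LF+\zeta_0^2+\sigma^2)/\eps$. Multiplying these bounds finishes the proof.
\end{proof}

\section*{Proof of Proposition~\ref{prop:opt}}
Let $\mathrm{prog}(\x)$ be the index of the last nonzero coordinate of $\x$, with $\mathrm{prog}(\bm0)=0$. We use the chain function of \citet{carmon2020}, in the split form of \citet{huang2022a}; see also the appendix of \citet{huang2022b}. There is an absolute constant $\ell_0$ such that, for each $d$, there are $\ell_0$-smooth functions $h_1,h_2$ on $\R^d$ with the following properties.
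\begin{itemize}
\item Their mean $\overline h$ satisfies $\overline h(\bm0)-\inf\overline h\le12d$, and $\|\nabla\overline h(\x)\|\ge1$ whenever $x_d=0$.
\item For $a\in\{1,2\}$, $\mathrm{prog}(\nabla h_a(\x))\le\mathrm{prog}(\x)+1$. If $\mathrm{prog}(\x)\equiv a\pmod2$, then $\mathrm{prog}(\nabla h_a(\x))\le\mathrm{prog}(\x)$.
\end{itemize}

Put $\beta=3\ell_0\sqrt\eps/L$, $\mu=9\ell_0\eps/L$ and $d=\lfloor F/(8\mu)\rfloor$, which is at least $2$ for small $c$. Give the loss $\mu h_1(\x/\beta)$ to the first third of the path, $\mu h_2(\x/\beta)$ to the last third, and zero to the middle third. These functions are $L$-smooth, the initial gap is at most $F$, and $\|\nabla f(\x)\|^2\ge4\eps$ whenever $x_d=0$.

In each round, the compressor tosses one coin that is common to all workers. It returns $\bm0$ with probability $\alpha^2$, and it returns its input otherwise. The two outer thirds must discover the coordinates alternately. Reaching coordinate $d$ therefore takes at least $(d-1)n/3$ rounds that are not erased.

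Suppose there are at most $(d-1)n/(12(1-\alpha))$ rounds in total. The expected number that are not erased is then at most $(d-1)n/6$. By Markov's inequality, coordinate $d$ is not reached with probability at least $1/2$. Hence $\E\|\nabla f(\x)\|^2\ge2\eps$. Since $d-1\gtrsim LF/\eps$ and $n\gtrsim\rho^{-1/2}$, the proposition follows. \qed

\end{document}
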